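# The Exact Minimax Cutoff for Out-of-Distribution Detection with Perfect Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

An out-of-distribution (OOD) detector should flag every input at which the training density vanishes, and no input at which it exceeds a small cutoff. Bahri et al. (2021) showed that for $\beta$-Hölder densities on $\mathbb R^d$ with $\beta\le1$, the $k$-NN radius does this with a cutoff of order $(\log n/n)^{\beta/(\beta+d)}$. We determine the smallest cutoff that any detector can achieve, including its leading constant, its second-order $\log\log n$ term and its dependence on the confidence level. We do so by finding the minimax failure probability up to a constant factor. An explicit weighted sum over nearest neighbors is optimal, while no threshold on a single $k$-NN radius is. We also find the order of the best cutoff for every $\beta>0$, with no gap in the logarithms.

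## 1 Introduction

Systems for fraud screening, fault monitoring and medical triage must recognize inputs that their training distribution could not have produced. A missed outlier can be costly in these settings, and the outliers may be chosen after training. One therefore wants guarantees that hold for all inputs at once.

Distances to nearest neighbors are a classical tool for this task, and they remain effective on neural network embeddings (Bahri et al., 2021; Sun et al., 2022). The main theorem of Bahri et al. (2021) gives a guarantee of the desired kind. Let the training density $f$ be $\beta$-Hölder with constant $L$ and $\beta\le1$, and let $v_d$ be the volume of the unit ball. With probability $1-\delta$, a threshold on the $k$-NN radius flags every $x$ with $f(x)=0$ and no $x$ with $f(x)>\lambda$, where

$$
\lambda=5L^{\frac d{\beta+d}}\Big(\frac{k}{nv_d}\Big)^{\frac\beta{\beta+d}},\qquad k\ge 2^8\log^2(2/\delta)\,d\log n. \tag{1}
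$$

The exponent $\beta/(\beta+d)$ also governs the estimation of small densities, where upper and lower bounds are known to agree up to logarithmic factors (Patschkowski and Rohde, 2016; Ray and Schmidt-Hieber, 2016). These results leave the following question open.

**Question.** *What is the smallest cutoff $\lambda$ for which this guarantee is possible, and which detector attains it?*

Our contributions are the following.

- We give a nearest neighbor detector whose worst-case failure probability is within a constant factor of the best possible, under the assumptions of Bahri et al. (Theorem 1).
- We deduce the optimal cutoff up to a relative error of $O(1/\log n)$ (Corollary 1).
- We show that thresholding one $k$-NN radius misses the optimal constant, however $k$ and the threshold are chosen (Proposition 1).
- We find the order of the optimal cutoff for every smoothness and dimension (Theorem 2).

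## 2 Algorithm

Let $X_1,\dots,X_n\in\mathbb R^d$ be the training sample. We write $B(x,r)$ for a closed Euclidean ball and $B=B(0,1)$.

**Definition 1.** The *$k$-NN radius* $r_k(x)$ is the $k$-th smallest of the distances $|X_i-x|$.

The detector takes as input $\beta\le1$, $L$ and a target cutoff $\lambda$. It uses a length scale $h$ and a local sample size $m$:

$$
h:=\Big(\frac{\lambda}{2L}\Big)^{1/\beta},\qquad m:=nLh^{\beta+d},\qquad\text{so that}\quad \lambda=2L^{\frac d{\beta+d}}\Big(\frac mn\Big)^{\frac\beta{\beta+d}}. \tag{2}
$$

Measure lengths in units of $h$ and densities in units of $\lambda/2$. Around a zero, the density is at most $g_0(u):=|u|^\beta$. Around a point above the cutoff, it is at least $g_1(u):=2-|u|^\beta$. These two profiles meet on the unit sphere. We weight each neighbor by their log-ratio:

$$
w(t):=\log\frac{2-t^\beta}{t^\beta}\quad(0\le t<1),\qquad w(t):=0\quad(t\ge1).
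$$

Let $\Delta:=\int_B(g_1-g_0)=2\beta v_d/(\beta+d)$. The detector **flags $x$ as OOD if and only if**

$$
S(x):=\sum_{k=1}^n w\Big(\frac{r_k(x)}h+\frac1m\Big)<m\Delta. \tag{3}
$$

Only neighbors within distance $h$ contribute. The shift by $1/m$ stops a single very close training point from certifying $x$ by itself.

## 3 Theoretical Results

The sample is drawn i.i.d. from a compactly supported density $f$, and $X$ denotes a generic draw. No bound on the size of the support is assumed. A *detector* is any rule, possibly randomized, that maps the sample to a set of flagged points.

**Definition 2.** A detector *fails at cutoff $\lambda$* if it leaves some $x\in\mathbb R^d$ with $f(x)=0$ unflagged, or flags some $x$ with $f(x)>\lambda$.

If this event is not measurable, we use outer probability. All proofs are in the Appendix.

### 3.1 Optimal perfect-recall result

**Assumption 1 (Smoothness).** With $\ell=\lceil\beta\rceil-1$, every partial derivative of order $\ell$ satisfies $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le L|x-y|^{\beta-\ell}$. For $\beta\le1$ this reads $|f(x)-f(y)|\le L|x-y|^\beta$.

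**Assumption 2 (Mass at low density).** For a given $0\le\eta\le1$, we have $\mathbb P(f(X)\le t)\le C_\eta t^\eta$ for all $t>0$.

For $\beta\le1$ and $\eta>0$ these are the two assumptions of Bahri et al. For $\eta=0$ we take $C_\eta=2$, so that Assumption 2 imposes nothing. This is the setting of (1).

Let $\mathcal F$ be the class of compactly supported densities that satisfy both assumptions. To exclude degenerate classes, we suppose that some $f_*\in\mathcal F$ satisfies Assumption 2 with a constant $C_*<C_\eta$. This is automatic when $\eta=0$, and otherwise holds for all large enough $C_\eta$. Define

$$
R_n(\lambda):=\inf_{\text{detectors}}\ \sup_{f\in\mathcal F}\ \mathbb P(\text{failure at cutoff }\lambda),\qquad \lambda_n^*(\delta):=\inf\{\lambda:R_n(\lambda)\le\delta\}.
$$

The function $R_n$ is nonincreasing. Its decay is governed by the Chernoff information between Poisson processes with intensities $g_0$ and $g_1$:

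$$
I:=\max_{0\le s\le1}\int_B\Big[(1-s)g_0+sg_1-g_0^{1-s}g_1^{s}\Big]\,du. \tag{4}
$$

This constant depends only on $\beta$ and $d$.

**Theorem 1.** *Let $0<\beta\le1$, let $m$ be given by (2), and put*

$$
\Xi:=n\,\lambda^\eta\,m^{-3/2}e^{-Im}.
$$

*There are constants $m_0,C$ depending only on $\beta,d$, and constants $n_0,c>0$ depending only on the class $\mathcal F$, such that the following hold.*

*(a) If $m\ge m_0$ and $f$ satisfies Assumption 1, the detector (3) fails at cutoff $\lambda$ with probability at most*

$$
C\,n\,m^{-3/2}e^{-Im}\;\mathbb E\,e^{-f(X)/\lambda}.
$$

*In particular, $R_n(\lambda)\le CC_\eta\,\Xi$.*

*(b) If $n\ge n_0$ and $m_0\le m\le n^{1/4}$, then $R_n(\lambda)\ge\min\{3/4,\ c\,\Xi\}$.*

The formula has a simple reading. A density in $\mathcal F$ can have about $n\lambda^\eta/m$ separate neighborhoods in which the decision is hard, and each is decided wrongly with probability about $m^{-1/2}e^{-Im}$. Being correct on a continuum of points costs only a constant factor more. Note that (3) does not use $\eta$ or $C_\eta$.

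**Corollary 1.** *Let $0<\beta\le1$, $a:=\eta\beta/(\beta+d)$ and $\Lambda:=\log(n^{1-a}/\delta)$. As $n\to\infty$, uniformly over $\exp(-n^{1/5})\le\delta\le1/2$,*

$$
\lambda_n^*(\delta)=2L^{\frac d{\beta+d}}\left(\frac{\Lambda-(\frac32-a)\log\Lambda+O(1)}{I\,n}\right)^{\frac\beta{\beta+d}}.
$$

*The detector (3) achieves a cutoff $\lambda$ of this form. With probability at least $1-\delta$, it then has perfect recall and flags in-distribution mass at most $C_\eta\lambda^\eta$.*

Under smoothness alone, the numerator is $\log(n/\delta)-\frac32\log\log(n/\delta)+O(1)$. It replaces the product $\log^2(2/\delta)\log n$ in (1), so at $\delta=1/n$ the factor $\log^3n$ becomes $\log n$.

For a comparison at fixed confidence, take $d=\beta=1$ and $\delta=0.05$. The cutoff (1) exceeds $200\sqrt{L\log n/n}$. Setting $s=1/2$ in (4) gives $I\ge2-\pi/2$, so our cutoff is below $3.1\sqrt{L\log n/n}$ for large $n$.

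### 3.2 Suboptimality of a single radius

A threshold on $r_k(x)$ only counts the points in one ball. For $0\le p\le1$, let $\mu_i(p):=\int_{B(0,p)}g_i$, and define

$$
J:=\max_{0\le p\le1}\ \max_{0\le s\le1}\Big[(1-s)\mu_0(p)+s\mu_1(p)-\mu_0(p)^{1-s}\mu_1(p)^s\Big].
$$

**Proposition 1.** *Let $0<\beta\le1$ and $\eta=0$, and fix $0<\delta\le1/2$. Then $J<I$. Suppose that for deterministic $k_n,r_n$, the rule that flags $\{x:r_{k_n}(x)\ge r_n\}$ fails at cutoff $\lambda_n$ with probability at most $\delta$ for every $f\in\mathcal F$. Then*

$$
\liminf_{n\to\infty}\frac{\lambda_n}{\lambda_n^*(\delta)}\ge\Big(\frac IJ\Big)^{\frac\beta{\beta+d}}>1.
$$

### 3.3 Result for higher smoothness

The guarantee (1) makes no use of smoothness beyond $\beta=1$. The next result shows how much can be gained from it.

**Theorem 2.** *Let $\beta>0$ and $\eta=0$, and fix $0<\delta<1/2$. As $n\to\infty$, $\lambda_n^*(\delta)\asymp\rho_n$, where*

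$$
\rho_n:=\begin{cases}(\log n/n)^{\beta/(\beta+d)},&\beta\le2,\\ n^{-2/3},&\beta>2,\ d=1,\\ (n\log n)^{-1/2},&\beta>2,\ d=2,\\ n^{-\beta/(2\beta+1)},&\beta>2,\ d=3,\\ (\log n/n)^{\beta/(2\beta+d-2)},&\beta>2,\ d\ge4.\end{cases}
$$

When $\beta>2$, the hardest zeros are those around which $f$ grows quadratically. For $d\le3$, our lower bound uses a single such zero at a known location. In these dimensions, being correct at all points at once therefore costs nothing in the rate. The reason is that a density cannot have many well-curved minima, while flatter minima are easier to decide.

## 4 Related Work

**OOD detection theory.** Theorem 1 of Bahri et al. (2021) is the result we improve, and the success criterion is theirs. Their proof uses uniform convergence over balls (Chaudhuri and Dasgupta, 2010). Gu et al. (2019) analyze nearest neighbor scores when normal and anomalous supports are separated. Fang et al. (2022) and Garov and Chaudhuri (2025) study when OOD detection is learnable, the latter including Hölder densities. Their loss averages over an outlier distribution.

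**Estimating small densities.** Patschkowski and Rohde (2016) obtain, for $\beta\le2$ and up to logarithms, the pointwise rate $n^{-\beta/(\beta+d)}$ at low density and minimax rates for support recovery in symmetric difference. For $\beta>2$ they treat points near the support boundary, and observe that elsewhere the derivatives of $f$ should matter. In a one-dimensional white noise model, Ray and Schmidt-Hieber (2016) obtain the uniform rate $(\log n/n)^{\beta/(\beta+1)}$ at small function values, under a flatness condition. We therefore claim no novelty for the order of the upper bound in the first line of Theorem 2. Ray and Schmidt-Hieber also prove a lower bound of $(n\log n)^{-1/2}$ for linear functions at an endpoint. A similar logarithmically divergent integral underlies our case $d=2$.

**Sharp constants.** Korostelev and Nussbaum (1999) found the exact constant for sup-norm density estimation over Hölder classes. That problem is locally Gaussian and is driven by the largest values of $f$, whereas ours is locally Poisson. Our proofs use several known ideas:

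- the error exponent of Chernoff (1952) and the tilting method of Bahadur and Rao (1960);
- testing composite hypotheses through a least favorable pair (Huber and Strassen, 1973);
- bounding exact recovery by flipping one label, as in block models, where a Poisson Chernoff information also sets the threshold (Abbe and Sandon, 2015);
- Poissonization of monotone events (Mitzenmacher and Upfal, 2005).

The main additional step in Theorem 1 is a union bound over an arbitrary zero set that loses only a constant factor. In Theorem 2, it is the balance between the curvature of a minimum and the number of such minima.

## 5 Discussion and Conclusion

### 5.1 What remains open?

We do not identify the $O(1)$ term in Corollary 1, or the leading constant for $\beta>1$. The constants $C$ and $m_0$ depend on the dimension, and we make no claim about performance on high-dimensional embeddings. Like the rule of Bahri et al., our detectors use $\beta$ and $L$.

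### 5.2 Conclusion

For $\beta\le1$, OOD detection with perfect recall reduces, up to a constant factor in the failure probability, to many independent tests between two explicit Poisson intensities. Their likelihood ratio gives an optimal detector, and their Chernoff information gives the optimal cutoff.

# Appendix

## A Proofs

The positive constants $c,C$ may change from line to line. In the two lemmas and in the proof of Theorem 1(a), they depend only on $\beta$ and $d$ unless stated otherwise.

The integral in (4) is strictly concave in $s$ and vanishes at $s=0$ and $s=1$. From now on, $s\in(0,1)$ denotes its maximizer, and $g_s:=g_0^{1-s}g_1^s$. Writing $w$ for $w(|u|)$, we have $g_s=g_0e^{sw}=g_1e^{(s-1)w}$ on $B\setminus\{0\}$. The definition of $I$ and the first-order condition give

$$
\int_B(g_s-g_0)-s\Delta=\int_B(g_s-g_1)+(1-s)\Delta=-I,\qquad\int_Bg_sw=\Delta. \tag{5}
$$

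**Lemma 1 (Poisson upper bound).** *Let $Y=\sum_\xi\varphi(\xi)$ be a sum over a Poisson process with finite intensity measure $\nu$, where $\varphi\ge0$. Let $\theta\ne0$ be such that $\tilde\nu:=e^{\theta\varphi}\nu$ is finite, and suppose that $\tilde\nu\{\varphi\ge t_0\}\ge\mu$ for some $t_0,\mu>0$. Then for all $t$,*

$$
\mathbb P\big(\theta(Y-t)\ge0\big)\le C_{\theta,t_0}\,\mu^{-1/2}\exp\Big(\int(e^{\theta\varphi}-1)\,d\nu-\theta t\Big).
$$

*Proof.* Let $\tilde{\mathbb P}$ be the law of the process with intensity $\tilde\nu$. For any event $A$,

$$
\mathbb P(A)=\exp\Big(\int(e^{\theta\varphi}-1)\,d\nu-\theta t\Big)\ \tilde{\mathbb E}\big[e^{-\theta(Y-t)}\mathbf 1_A\big]. \tag{6}
$$

Under $\tilde{\mathbb P}$, write $Y=Y'+\sum_{j\le N}\varphi_j$. Here $N$ is Poisson with mean at least $\mu$, the $\varphi_j\ge t_0$ are i.i.d., and $Y'$, $N$ and $(\varphi_j)$ are independent. Given $Y'$ and $(\varphi_j)$, at most $1+1/t_0$ values of $N$ put $Y$ in a given unit interval. Each value has probability at most $C\mu^{-1/2}$. Split the half-line $\{y:\theta(y-t)\ge0\}$ into unit intervals and sum the resulting geometric series in (6). ∎

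**Lemma 2 (Poisson lower bound).** *Let $Y=\sum_\xi w(|\xi|)$ for a Poisson process on $B$ with intensity $mg_0$. For each $K\ge0$ and all large $m$,*

$$
\mathbb P(Y>m\Delta+K)\ge c_K\,m^{-1/2}e^{-Im}.
$$

*Proof.* Use (6) with $\theta=s$ and $t=m\Delta$. By (5), the exponential factor is $e^{-Im}$ and $\tilde{\mathbb E}Y=m\Delta$. Since $\int g_sw^3<\infty$, under $\tilde{\mathbb P}$ the variable $Y$ is a sum of $\lceil m\rceil$ i.i.d. terms with variance of order one and bounded third moment. The Berry–Esseen theorem gives

$$
\tilde{\mathbb P}(K<Y-m\Delta\le K+K')\ge(cK'-C)\,m^{-1/2}\qquad\text{for }m\ge(K+K')^2.
$$

Fix $K'\ge1$ with $cK'\ge C+1$. On this event, $e^{-s(Y-t)}\ge e^{-s(K+K')}$. ∎

*Remark (Poissonization).* Call an event *monotone* if it is preserved by adding sample points, or if it is preserved by deleting them. A Poisson variable with integer mean $n$ has median $n$. So the probability of a monotone event with $n$ points is at most twice its probability with a $\mathrm{Poisson}(n)$ number of points.

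### Proof of Theorem 1(a)

Put $\xi_i=X_i/h$ and $g(y)=2f(hy)/\lambda$. Then $|g(y)-g(y')|\le|y-y'|^\beta$, and $\xi_i$ has density $(m/n)g$. In these coordinates, $S(z)=\sum_iw(|\xi_i-z|+1/m)$. Both types of failure are monotone events. By the Remark, we may take the $\xi_i$ to be a Poisson process with intensity $mg$.

Tile $\mathbb R^d$ by closed cubes $Q$ of diameter $1/4$, and let $Q^+$ be the set of points within distance $1$ of $Q$. For a given cube, define

$$
Z_0=Q\cap\{g=0\},\qquad A_0=\{S(z)\ge m\Delta\text{ for some }z\in Z_0\},
$$

$$
Z_1=Q\cap\{g\ge2\},\qquad A_1=\{S(z)<m\Delta\text{ for some }z\in Z_1\}.
$$

We will show, for $i=0,1$, that

$$
\mathbb P(A_i)\le Cm^{-1/2}e^{-Im}\,\omega(Q),\qquad\omega(Q):=\int_{Q^+}ge^{-g/2}. \tag{7}
$$

The sets $Q^+$ have bounded overlap, so $\sum_Q\omega(Q)\le C(n/m)\,\mathbb Ee^{-f(X)/\lambda}$. Hence (7) implies the first claim. The second follows from

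$$
\mathbb Ee^{-f(X)/\lambda}=\int_0^\infty e^{-t}\,\mathbb P(f(X)\le\lambda t)\,dt\le C_\eta\lambda^\eta.
$$

In proving (7) we may assume that $Z_i\ne\emptyset$ and $m\ge32$.

**Step 1: the bound without $\omega(Q)$.** A larger set $Z_i$ has more points to check, but it also pushes $g$ further from the worst-case profile. We show that the second effect pays for the first.

Let $D\le1/4$ be the diameter of the compact set $Z_i$. Choose a $(1/m)$-net inside $Z_i$ with at most $(1+2mD)^d$ points. Fix a net point and translate it to the origin. There is a point $\tau e\in Z_i$ with $|e|=1$ and $D/2\le\tau\le1/4$.

Let $E=B(5e/8,1/16)$. For $y\in E$ we have $9/16\le|y|\le11/16$ and

$$
|y|^2-|y-\tau e|^2=2\tau\langle y,e\rangle-\tau^2\ge7\tau/8.
$$

The derivative of $t\mapsto t^{\beta/2}$ is at least $\beta/2$ on $(0,1]$. Therefore $|y|^\beta-|y-\tau e|^\beta\ge\kappa:=\beta D/5$ on $E$. Applying the Hölder condition at both $0$ and $\tau e$ gives, on $B$,

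$$
g\le g_0-\kappa\mathbf 1_E\quad\text{if }i=0,\qquad\qquad g\ge g_1+\kappa\mathbf 1_E\quad\text{if }i=1.
$$

*Case $i=0$.* For all $|z|\le1/m$ we have $S(z)\le Y:=\sum_\xi w(|\xi|)$. Raising the intensity on $B$ to $m(g_0-\kappa\mathbf 1_E)$ makes $Y$ stochastically larger. Apply Lemma 1 with $\theta=s$ and $t=m\Delta$. By (5), the exponent is

$$
-Im-m\kappa\int_E(e^{sw}-1)\le-Im-cmD.
$$

*Case $i=1$.* For all $|z|\le1/m$ we have $S(z)\ge Y:=\sum_\xi w(|\xi|+2/m)$. Lowering the intensity on $B$ to $m(g_1+\kappa\mathbf 1_E)$ makes $Y$ stochastically smaller. Apply Lemma 1 with $\theta=s-1$ and $t=m\Delta$. The function $\Psi(t)=e^{(s-1)w(t)}$ is nondecreasing with values in $[0,1]$, so $\int_0^1(\Psi(t+2/m)-\Psi(t))\,dt\le2/m$. By polar coordinates and (5), the exponent is at most

$$
-Im+C-m\kappa\int_E\big(1-\Psi(|y|+2/m)\big)\,dy\le-Im+C-cmD.
$$

In both cases the summand is at least $w(3/4)$ on $E$, and $E$ has tilted intensity at least $cm$. So Lemma 1 applies with $\mu=cm$. Summing over the net,

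$$
\mathbb P(A_i)\le C(1+2mD)^de^{-cmD}\,m^{-1/2}e^{-Im}\le Cm^{-1/2}e^{-Im}. \tag{8}
$$

**Step 2: (7) for $i=0$.** On $Q^+$ we have $g\le\operatorname{dist}(\cdot,Z_0)^\beta<2$. Hence $\mu:=\int_{Q^+}g\le3\,\omega(Q)$. By (8), it is enough to treat $\mu\le\mu_*$ for a small constant $\mu_*$.

Let $\varphi=w(\operatorname{dist}(\cdot,Z_0)+1/m)$ and $Y=\sum_\xi\varphi(\xi)$, so that $A_0\subseteq\{Y\ge m\Delta\}$. The function $\varphi$ vanishes outside $Q^+$, and $e^\varphi\le\min\{2m,2/g\}$ on $Q^+$. Using Hölder's inequality for the second bound,

$$
\Gamma:=m\int g\,(e^{s\varphi}-1)\le\min\{2m^2\mu,\ Cm\mu^{1-s}\}.
$$

Markov's inequality for $e^{sY}-1$ gives

$$
\mathbb P(A_0)\le\frac{e^\Gamma-1}{e^{sm\Delta}-1}\le Cm^2\mu\,\exp\big(-m(s\Delta-C\mu^{1-s})\big).
$$

By (5), $s\Delta-I=\int_B(g_s-g_0)>0$. So for small $\mu_*$, the right side is at most $C\mu\,m^{-1/2}e^{-Im}$.

**Step 3: (7) for $i=1$.** Let $G=\max_Qg\ge2$. On the unit ball around a maximizer, $G-1\le g\le G+1$. Hence $\omega(Q)\ge ce^{-G/2}$. By (8), it is enough to treat $G\ge G_*$ for a large constant $G_*$.

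The number $N_Q$ of sample points in $Q$ is Poisson with mean at least $cmG$. For $z\in Q$ we have $S(z)\ge w(1/2)N_Q$. Therefore

$$
\mathbb P(A_1)\le e^{m\Delta/w(1/2)}\,\mathbb Ee^{-N_Q}\le e^{Cm-cmG}\le e^{-(I+1)m-G/2}
$$

once $G_*$ and $m_0$ are large. This completes the proof of (7). ∎

### Proof of Theorem 1(b)

Replacing $\lambda$ by $(1+1/m)\lambda$ changes $m$ by $O(1)$ and $\Xi$ by a bounded factor. It therefore suffices to prove the bound for $m_0\le m\le2n^{1/4}$, with the flagging of a point of density exactly $\lambda$ also counted as a failure. For large $n$ we have $\lambda\le1$, and $n\lambda^\eta/m\to\infty$ uniformly in this range.

**Step 1: the densities.** Let $N=\lfloor(\kappa n\lambda^\eta/m)^{1/d}\rfloor^d$ for a small constant $\kappa$. Choose a cube $U$ of volume at most $CN$ that contains $N$ balls $B(y_j,1)$, at distance at least $2^{1/\beta}$ from each other and from $U^c$. For $\sigma\in\{-1,1\}^N$, put

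$$
g_\sigma(y)=\big(1-\operatorname{dist}(y,U)^\beta\big)_++\sum_{j=1}^N\sigma_j\big(1-|y-y_j|^\beta\big)_+.
$$

On the $j$-th ball, this is a translate of $g_0$ if $\sigma_j=-1$ and of $g_1$ if $\sigma_j=1$.

The function $g_\sigma$ is $\beta$-Hölder with constant $1$. For two points at distance at least $2^{1/\beta}$, this follows from $0\le g_\sigma\le2$. Between closer points, at most one summand changes.

Define

$$
f_\sigma(x)=\tfrac\lambda2\,g_\sigma(x/h)+q_\sigma f_*(x),\qquad q_\sigma=1-\frac mn\int g_\sigma,
$$

with $U$ placed so that the two terms have disjoint supports. The first term is at most $\lambda$, and its support has volume at most $CNh^d\le C\kappa\lambda^{\eta-1}$. Thus $1/2\le q_\sigma\le1$ for small $\kappa$.

The density $f_\sigma$ is the maximum of its two terms, so it satisfies Assumption 1. For small $\kappa$ it also satisfies Assumption 2:

$$
\mathbb P(f_\sigma(X)\le t)\le C\kappa\lambda^{\eta-1}\min\{t,\lambda\}+q_\sigma^{1-\eta}C_*t^\eta\le(C\kappa+C_*)t^\eta\le C_\eta t^\eta.
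$$

**Step 2: reduction to one flip.** Draw $\sigma$ uniformly. A successful detector recovers $\sigma$ from its decisions at the points $hy_j$. Under the uniform prior, maximum likelihood has the largest probability of recovering $\sigma$. It errs whenever flipping one coordinate of the true $\sigma$ strictly increases the likelihood.

Flipping $\sigma_j$ from $-1$ to $1$ changes the log-likelihood by

$$
Y_j+N_*\log\Big(1-\frac{m\Delta}{nq_\sigma}\Big),\qquad Y_j:=\sum_{i=1}^nw(|X_i/h-y_j|),
$$

where $N_*$ counts the sample points in the support of $f_*$. By Hoeffding's inequality, $N_*\le nq_\sigma(1+1/m)$ except with probability $e^{-c\sqrt n}$. On that event, the second term is at least $-m\Delta-\Delta-1$ for large $n$. Here we used $\log(1-x)\ge-x(1+x)$ for $0\le x\le1/2$, and $m^2/n\to0$. It remains to find a $j$ with $\sigma_j=-1$ and $Y_j>m\Delta+\Delta+1$.

**Step 3: such a flip exists.** Extend the sample to an infinite i.i.d. sequence, and let $n'$ be an independent Poisson variable with mean $n(1-1/m)$. Then $\mathbb P(n'>n)\le e^{-c\sqrt n}$. Let $Y_j'$ be the analogue of $Y_j$ for the first $n'$ points, so that $Y_j'\le Y_j$ when $n'\le n$.

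Given $\sigma$, these rescaled points form a Poisson process with intensity $(m-1)g_\sigma$ on $U$. So the pairs $(\sigma_j,Y_j')$ are independent. Lemma 2, with $m-1$ in place of $m$ and $K=2\Delta+1$, gives

$$
\mathbb P(\sigma_j=-1,\ Y_j'>m\Delta+\Delta+1)\ge cm^{-1/2}e^{-Im}.
$$

Since $N\ge cn\lambda^\eta/m$, every detector has average failure probability at least

$$
1-e^{-c\,\Xi}-2e^{-c\sqrt n}.
$$

In our range, $\Xi\ge e^{-Cn^{1/4}}$. So for large $n$ this is at least $\min\{3/4,c'\Xi\}$. ∎

### Proof of Corollary 1

By (2), $\Xi$ is a constant multiple of $n^{1-a}m^{a-3/2}e^{-Im}$. Fix $t\in\mathbb R$ and set $Im=\Lambda-(\frac32-a)\log\Lambda+t$. For large $n$, uniformly in $\delta$, we have $m_0\le m\le n^{1/4}$ and $\Xi\asymp\delta e^{-t}$, with implied constants independent of $t$.

For a large positive $t$, Theorem 1(a) shows that (3) fails with probability at most $\delta$. For a large negative $t$, Theorem 1(b) gives $R_n(\lambda)>\delta$. The formula follows from (2) and the monotonicity of $R_n$. The last claim is Assumption 2 applied at level $\lambda$. ∎

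### Proof of Proposition 1

Let $(p,t)$ attain the maximum defining $J$. Since $J>0$, we have $p>0$ and $0<t<1$. The ratio $g_1/g_0$ is not constant, so Hölder's inequality is strict:

$$
\int_{B(0,p)}g_0^{1-t}g_1^t<\mu_0(p)^{1-t}\mu_1(p)^t.
$$

The integrand in (4) is nonnegative, so $I>J$.

Fix $0<\epsilon<1$, and choose $\lambda$ so that $m=(1-\epsilon)\log n/J$. By Corollary 1, it suffices to show that the worst-case failure probability of the rule at this cutoff tends to $1$. In rescaled coordinates, the rule flags a point when the open ball of radius $p=r_n/h$ around it holds fewer than $k_n$ sample points.

Consider two compactly supported profiles, each $\beta$-Hölder with constant $1$:

$$
\bar g_0(u)=\min\{|u|,\ (2^{1+1/\beta}-|u|)_+\}^\beta,\qquad\bar g_1(u)=(2-|u|^\beta)_+.
$$

They agree with $g_0$ and $g_1$ on $B$, and $\bar g_0\ge\bar g_1$ outside $B$. Let $\pi_0$ be the probability that the origin is not flagged under Poisson intensity $m\bar g_0$. Let $\pi_1$ be the probability that it is flagged under $m\bar g_1$. We claim that, uniformly in $k_n$ and $p$,

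$$
\pi_0+\pi_1\ge m^{-C}e^{-Jm}. \tag{9}
$$

Suppose first that $0<p\le1$. Put $x=m\mu_0(p)$, $y=m\mu_1(p)$ and $l=(y-x)/\log(y/x)$. For any test between $\mathrm{Poisson}(x)$ and $\mathrm{Poisson}(y)$, the sum of the errors is at least the smaller of the two point masses at $j=\lfloor l\rfloor$. That mass is $e^{-y}y^j/j!$. By Stirling's formula, and since $\int_j^l\log(y/t)\,dt\le C\log m$, it is at least

$$
m^{-C}\exp\big(-[\,y-l+l\log(l/y)\,]\big).
$$

The bracket equals $\max_t[(1-t)x+ty-x^{1-t}y^t]$, which is at most $Jm$.

If $p>1$, replace $\bar g_0$ by $\bar g_1$ outside $B$. This can only decrease $\pi_0$. The count outside $B$ is then independent noise with the same law under both hypotheses, so the bound for $p=1$ applies. This proves (9).

Now take $N\asymp n/m$ copies of each profile, with total probability mass at most $1/2$, and put the remaining mass on $f_*$ as in the proof of Theorem 1(b). Place the supports more than $2p$ apart in rescaled coordinates. The resulting density lies in $\mathcal F$.

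After Poissonization, the decisions at the centers are independent. Since $Nm^{-C}e^{-Jm}\to\infty$, (9) shows that one of the two error types occurs with probability tending to $1$. Its absence is a monotone event, so the same holds with $n$ points. The peaks have density exactly $\lambda$, so this is a failure at every cutoff below $\lambda$. As $\epsilon$ is arbitrary, the claim follows. ∎

### Proof of Theorem 2

Write $\rho=\rho_n$ and $b=\min\{\beta,2\}$. Constants may now depend on $L$, and $n$ is large.

#### Upper bound

The Taylor polynomial of degree $\ell$ of $f$ at $x$ has $L^1$ norm at most $1+CL$ on $B(x,1)$. By equivalence of norms on polynomials, all derivatives of $f$ up to order $\ell$ are bounded by $C$. Expanding $f(x+u)+f(x-u)$ and using $f(x-u)\ge0$ gives

$$
f(x+u)\le2f(x)+C|u|^b. \tag{10}
$$

If $\beta>2$, the Hessian $H$ of $f$ is $\gamma$-Hölder with constant $C$, where $\gamma=\min\{\beta-2,1\}$. The same expansion then gives

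$$
f(x+u)\le2f(x)+u^\top H(x)u+C|u|^{2+\gamma}. \tag{11}
$$

**Step 1: reduction to a grid.** Let $h=\rho^{1/\beta}$. For $z$ in the grid $\rho^{1/b}\mathbb Z^d$, put $T_z=f(z)/\rho$. We will construct kernels $K_z$ supported in $B(0,h)$ and numbers $A_z\ge1/2$ such that

$$
\begin{gathered}
\Big|\int K_z(u)f(z+u)\,du-f(z)\Big|\le C\rho,\\
\frac1n\int K_z(u)^2f(z+u)\,du\le\frac{C(1+T_z)\rho^2}{A_z},\qquad\frac{\|K_z\|_\infty}n\le\frac{C\rho}{A_z}.
\end{gathered}\tag{12}
$$

Let $\hat f(z)=n^{-1}\sum_iK_z(X_i-z)$, and let $M$ be a large constant. The detector flags $x$ when $\hat f(z)<M\rho$ at its nearest grid point $z$.

By (10), $f(x)=0$ implies $T_z\le C_1$ for a constant $C_1$, and $f(x)>5M\rho$ implies $T_z\ge2M$. So a failure at cutoff $5M\rho$ requires a *bad* grid point, meaning one of the following:

- $T_z\le C_1$ and $\hat f(z)\ge M\rho$;
- $T_z\ge2M$ and $\hat f(z)<M\rho$.

In either case $|\hat f(z)-\mathbb E\hat f(z)|\ge(M+T_z)\rho/4$. Bernstein's inequality and (12) give

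$$
\mathbb P(z\text{ is bad})\le2\exp\big(-cA_z(M+T_z)\big). \tag{13}
$$

**Step 2: grid points with $A_z\ge c\log n$.** If $T_z\ge2M$, then (10) gives $f\ge\rho$ on the grid cell of $z$. So there are at most $\rho^{-1-d/b}\le n^C$ such points, and we sum (13) over them.

A point with $T_z\le C_1$ can be bad only if some $X_i$ lies in $B(z,h)$. That observation contributes at most $C\rho$ to $\hat f(z)$. Applying Bernstein's inequality to the other observations gives

$$
\mathbb P(z\text{ is bad})\le2n\,\mathbb P(X\in B(z,h))\,n^{-cM}.
$$

Moreover, $\sum_z\mathbb P(X\in B(z,h))\le C\rho^{-d/b}\le n^C$. So for large $M$, all grid points with $A_z\ge c\log n$ together contribute $o(1)$.

**Step 3: kernels when $\beta\le2$ or $d\ge4$.** Fix a bounded kernel $K$ supported in $B$, with integral $1$ and vanishing moments of orders $1,\dots,\ell$. For any invertible matrix $W$ with $\|W\|\le h$, the kernel $K(W^{-1}u)/|\det W|$ has bias at most $Ch^\beta=C\rho$.

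Take $K_z(u)=h^{-d}K(u/h)$ and $A_z=\log n$. In these cases $h^{2\beta+d-b}=\log n/n$. By (10) and $\rho\le h^b$, we have $f\le C(1+T_z)h^b$ on $B(z,h)$. This gives (12), and Step 2 finishes the proof.

**Step 4: kernels when $\beta>2$ and $d\le3$.** We use a second, independent sample of size $n$ to estimate $H$. Splitting the sample affects only constants.

Let $\hat H$ be the Hessian of the Gaussian kernel estimator with bandwidth $\sigma=n^{-1/(2d+4+2\gamma)}$. Its bias is at most $C\sigma^\gamma$. The empirical characteristic function has variance at most $1/n$, so Fourier inversion gives

$$
\mathbb E\sup_x\|\hat H(x)-\mathbb E\hat H(x)\|\le Cn^{-1/2}\int|\xi|^2e^{-\sigma^2|\xi|^2/2}\,d\xi\le C\sigma^\gamma.
$$

Put $\epsilon_0=n^{-\alpha}$, with $\alpha>0$ so small that $\sigma^\gamma=o(\epsilon_0^2)$, $h^\gamma\le\epsilon_0^2$ and $\sqrt\rho\le\epsilon_0^2h$. With probability $1-o(1)$, we have $\sup_x\|\hat H(x)-H(x)\|\le\epsilon_0^2$. Condition on a second sample for which this holds.

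Let $e$ be a unit eigenvector for the smallest eigenvalue of $\hat H(z)$. Let $\epsilon_z^2$ be that eigenvalue clipped to $[\epsilon_0^2,1/4]$, and set $A_z=\log(1/\epsilon_z)$. Write $u_\perp$ for the component of $u$ orthogonal to $e$. By (11),

$$
f(z+u)\le C\big(T_z\rho+\epsilon_z^2\langle u,e\rangle^2+|u_\perp|^2\big)\qquad\text{for }|u|\le h. \tag{14}
$$

Let $K_{p,q}$ be the kernel $K$ rescaled to bandwidth $p$ along $e$ and bandwidth $q$ on $e^\perp$. Define $K_z$ as the average of $K_{p,q}$ over the $N_z$ pairs in the table, where $j$ runs over integers.

| $d$ | Pairs $(p,q)$ | $V:=pq^{d-3}$ |
|---|---|---|
| 1 | $q=\sqrt\rho,\quad p=q/\epsilon_z$ | $1/(\epsilon_z\sqrt\rho)$ |
| 2 | $q=2^j\sqrt\rho,\quad p=q/\epsilon_z,\quad 0\le j\le\log_2(1/\epsilon_0)$ | $1/\epsilon_z$ |
| 3 | $q=2^{-j}h,\quad p=h,\quad 0\le j\le\log_2(1/\epsilon_z)$ | $h$ |

Every pair has $p,q\le h$, so the bias is at most $C\rho$. Every pair also has $q\ge\max\{\epsilon_zp,\sqrt\rho\}$. By (14), $f(z+\cdot)\le C(1+T_z)q^2$ on the support of $K_{p,q}$. In addition, $\|K_{p,q}\|_1\le C$ and $\|K_{p,q}\|_\infty\le C/(Vq^2)$. For two pairs with $q\le q'$, it follows that

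$$
\int|K_{p,q}K_{p',q'}|\,f(z+\cdot)\le\frac{C(1+T_z)}V\Big(\frac q{q'}\Big)^2.
$$

Summing geometric series gives

$$
\int K_z^2\,f(z+\cdot)\le\frac{C(1+T_z)}{N_zV},\qquad\|K_z\|_\infty\le\frac C{N_zV\rho}.
$$

So (12) holds provided that $n\rho^2N_zV\ge cA_z$. This product equals $1/\epsilon_z$ for $d=1$. It is at least $c/\epsilon_z$ for $d=2$, and it equals $N_z\ge\log_2(1/\epsilon_z)$ for $d=3$. Hence (12) holds in all three cases.

**Step 5: counting curved minima.** Grid points with $\epsilon_z<2\epsilon_0$ are covered by Step 2. For $t\ge1$ and $2\epsilon_0\le\epsilon\le1/2$, let $\mathcal Z=\{z:T_z\le t,\ \epsilon_z\ge\epsilon\}$. We claim that

$$
|\mathcal Z|\le(t/\epsilon)^C. \tag{15}
$$

For $z\in\mathcal Z$, all eigenvalues of $H(z)$ are at least $3\epsilon^2/4$. They therefore stay at least $\epsilon^2/2$ on $B(z,r)$, where $r=c\,\epsilon^{2/\gamma}$. Since $f\ge0$, whenever $y\pm u\in B(z,r)$ we have

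$$
f(y+u)+f(y-u)\ge\epsilon^2|u|^2/2. \tag{16}
$$

Taking $y=z$ shows that $B(z,r/2)$ has probability at least $c\,\epsilon^2r^{d+2}$. So a maximal $r$-separated subset of $\mathcal Z$ has at most $C\epsilon^{-2}r^{-d-2}$ elements.

If $z,z'\in\mathcal Z$ and $|z-z'|\le r$, then (16) at their midpoint gives $|z-z'|\le4\sqrt{t\rho}/\epsilon$. The grid spacing is $\sqrt\rho$, so each $z$ has at most $C(\sqrt t/\epsilon)^d$ such neighbors. This proves (15).

Finally, group the points with $\epsilon_z\ge2\epsilon_0$ according to $2^{-j-1}<\epsilon_z\le2^{-j}$ and $t-1\le T_z<t$, for integers $j,t\ge1$. By (13) and (15), the probability that any of them is bad is at most

$$
2\sum_{j\ge1}\sum_{t\ge1}(2^{j+1}t)^C\,e^{-cj(M+t-1)}.
$$

This is below $\delta/2$ for a large constant $M$. Hence $\lambda_n^*(\delta)\le5M\rho_n$ for large $n$.

#### Lower bound

Let $\lambda=c_0\rho_n$ for a small constant $c_0$. Put $p=0$ if $\beta\le2$, and $p=\min\{d,3\}$ otherwise. Let $P(x)=\sum_{i\le p}x_i^2$.

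We first build a density $f_0$ that equals $2\lambda+\kappa P$ on $B$, for a small constant $\kappa$. Multiply this function by a fixed smooth cutoff equal to $1$ on $B$. Put the remaining mass on a fixed smooth, compactly supported and sufficiently spread-out density with disjoint support. Then $f_0$ satisfies Assumption 1 with constant $L/2$.

Fix a smooth $\zeta$ supported in $B$, with $\zeta(0)=1$, $|\zeta|\le1$ and $\int\zeta=0$. Let $h=(C_2\lambda)^{1/\beta}$ for a large constant $C_2$. Choose points $x_1,\dots,x_N$ in $B(0,1/2)\cap\{P=0\}$ that are more than $2h$ apart. We take $N=1$ if $p=d$, and $N\ge c/h$ if $p<d$. The densities

$$
f_j=f_0-2\lambda\,\zeta\big((\cdot-x_j)/h\big)
$$

lie in $\mathcal F$ and satisfy $f_j(x_j)=0$, while $f_0(x_j)=2\lambda$.

Checking whether any $x_j$ is flagged gives a test of $f_0^{\otimes n}$ against the mixture $N^{-1}\sum_jf_j^{\otimes n}$. Therefore $2R_n(\lambda)\ge1-\frac12\sqrt{\chi^2}$, where $\chi^2$ is the chi-squared divergence of the mixture from $f_0^{\otimes n}$. The perturbations have integral zero and disjoint supports, so

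$$
\chi^2=\frac{(1+\tau)^n-1}N,\qquad\tau:=\int\frac{(f_1-f_0)^2}{f_0}\le C\lambda^2\int_{B(0,h)}\frac{du}{\lambda+P(u)}.
$$

Evaluating the integral gives

$$
\tau\le C\cdot\begin{cases}\lambda^{1+d/\beta},&p=0,\\ \lambda^{3/2},&p=d=1,\\ \lambda^2\log(1/\lambda),&p=d=2,\\ \lambda^{2+(d-2)/\beta},&p=3\le d.\end{cases}
$$

If $p=d$, then $\limsup_n n\tau$ tends to $0$ as $c_0\to0$, and so does $\limsup_n\chi^2$. If $p<d$, then $n\tau\le Cc_0\log n$, while $N\ge n^c$ with $c$ independent of $c_0$. So $\chi^2\to0$ for small $c_0$. In both cases, $R_n(c_0\rho_n)>\delta$ for small $c_0$ and large $n$. ∎
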